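# An Elementary Proof of Convergence for Conditional Interventional Distributions in Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Thumm et al. (2026) show that the Bayesian prediction of an intervention's outcome, computed from one growing time series, converges up to observational equivalence. They obtain posterior concentration from a Schwartz-type theorem for Markov chains, whose standard proof uses an ergodic theorem to bound the marginal likelihood from below. We give a self-contained proof that needs neither this bound nor an ergodic theorem. The tests already control the posterior under almost every model in the prior, so it suffices to compare the truth with one such model. The tools are Tonelli's theorem and Markov's inequality, and the chain may be periodic or start out of equilibrium.

## 1. Introduction

A causal prior-data fitted network is trained to approximate a Bayesian prediction of what an intervention will do. For time series, this prediction is based on a single trajectory of dependent observations. Thumm et al. (2026, Theorems 3.1 and D.1) identify its limit as the prior average over all causal models with the true observational law.

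The central step of their proof is an appeal to Theorem 6.42 of Ghosal and van der Vaart (2017). Results of that kind are usually proved by writing the posterior as a ratio and estimating the numerator and the denominator separately. The denominator involves the likelihoods of a whole neighbourhood of models, and it is where ergodic theory enters. We therefore ask: *Is one model close to the truth enough?*

In this work, we show that it is, and derive the theorem from first principles. Earlier proofs, and the ideas we borrow from them, are discussed in Appendix A.

## 2. Methodology: Comparing the Truth with a Single Model

**Temporal Models and Posteriors** Let $\Pi$ be a prior on a space $\Psi$ of temporal structural causal models (TSCMs). A model $\psi$ determines the law $P_\psi$ of an observational trajectory $(\mathbf z_t)_{t\ge0}$, with expectation $\mathbb E_\psi$. For the true model $\psi_0$ we write $P_0$ and $\mathbb E_0$. The class $[\psi]$ consists of the models with observational law $P_\psi$. If $L_T(\psi)$ is the likelihood of $\mathcal D_0^{T-1}=(\mathbf z_0,\dots,\mathbf z_{T-1})$, the posterior is

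$$\Pi_T(A)=\frac1{m_T}\int_A L_T\,d\Pi,\qquad m_T=\int_\Psi L_T\,d\Pi .$$

**Interventional Targets** Fix the values of the outcome $y_T$, the treatment $a_T$ and the recent history $\mathcal D_{T-k}^{T-1}$, as Thumm et al. do, and put

$$f(\psi)=p(y_T\mid do(a_T),\mathcal D_{T-k}^{T-1},\psi),\qquad g([\psi])=\mathbb E_\Pi\big[f\mid[\psi]\big].$$

Neither function depends on $T$. The conditional interventional distribution (CID) and its claimed limit are

$$p(y_T\mid do(a_T),\mathcal D_0^{T-1})=\int f\,d\Pi_T,\qquad p(y_T\mid do(a_T),\mathcal D_{T-k}^{T-1},[\psi_0])=g([\psi_0]).$$

### 2.1. Choosing a Comparison Model

Consider the posterior mass of models far from the truth, counted only when a test fails to reject the truth. If the data are generated from the prior, Bayes' rule shows that the mean of this quantity is exactly the test's type II error integrated over those models. It is therefore exponentially small under almost every individual model. Kullback–Leibler (KL) support lets us pick one of these models as close to the truth as we like. A change of measure from that model to the truth finishes the argument.

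## 3. Convergence up to Observational Equivalence

The data cannot separate members of $[\psi_0]$, so the prior uncertainty within this class survives in the limit. All other uncertainty about the model disappears.

**Theorem 3.1** (Thumm et al., 2026). *Suppose that the observations form a positive Harris recurrent Markov chain, that $g$ is bounded and continuous, and that the KL support and testing conditions hold. Then, in $P_0$-probability,*

$$p(y_T\mid do(a_T),\mathcal D_0^{T-1})\longrightarrow p(y_T\mid do(a_T),\mathcal D_{T-k}^{T-1},[\psi_0]).$$

Appendix B gives the precise hypotheses and the complete proof.

## 4. Conclusion

Convergence of the CID follows from an identity under the prior and a comparison of two models. The proof uses no posterior consistency theorem, no growth estimate for $m_T$, no law of large numbers and no portmanteau theorem. Harris recurrence is used only to ensure that the chain visits one set of full stationary measure.

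**Limitations and outlook.** Like the original theorem, ours assumes the tests and the continuity of $g$, which must be checked for each prior. We also make explicit a convention that the original statement leaves unstated: models that give zero likelihood to the true data do not count towards KL support. Appendix B.1 shows that the theorem is false without some such convention, and Appendix B.2 proves what holds without any.

# A. Related Work

We first describe the existing route to the theorem, and then the arguments closest to ours.

## A.1. Proofs through the marginal likelihood

Robertson et al. (2025) prove convergence up to observational equivalence for i.i.d. data using the theorem of Doob (1949), which covers almost every model in the prior. Thumm et al. (2026) treat a fixed truth and Markov data through an extension of the theorem of Schwartz (1965).

The shortest proof we know of such an extension bounds the numerator of the posterior using the tests. For the denominator, it applies the ergodic theorem to every model in a KL neighbourhood, exchanges the null sets by Fubini's theorem, and integrates by Fatou's lemma. Van der Meulen and van Zanten (2013, Lemma 5.2) give this denominator argument for stationary chains. An arbitrary start calls for the law of large numbers for Harris chains. Ghosal and van der Vaart (2007, Lemma 10) bound the denominator by Jensen's and Markov's inequalities instead, but assume higher moments of the log-likelihood ratios.

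## A.2. Proofs through a change of measure

The closest work is Kleijn (2017). His Lemma 2.2 bounds posterior mass under a prior mixture by test errors, and our identity (2) is the calculation behind that bound. His Theorem 4.2 transfers the bound to the truth, assuming *remote contiguity* with respect to the mixture. Inequality (4) is the usual truncation of a likelihood ratio, as in his Example 3.2.

Two further ideas have precedents. Controlling a log-likelihood ratio in probability through its mean is familiar from information-theoretic work on Bayes mixtures (Barron, 1988; Clarke and Barron, 1990). Choi and Ramamoorthi (2008, Lemma 5.1) select a single KL-close parameter in order to transfer a null set to the truth.

Our contribution is to make that selection at an exponential rate, so that the truth never has to be compared with a mixture. The domination bound (5) then handles an arbitrary start without ergodic theory. We are not aware of an earlier proof along these lines.

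# B. Proofs

We number the assumptions as in Theorem D.1 of Thumm et al. (2026). Let $d_O([\psi],[\psi'])$ be the bounded-Lipschitz distance between $P_\psi$ and $P_{\psi'}$.

**Theorem B.1** (Convergence of the CID for Markov observations). *As $T\to\infty$,*

$$\mathbb E_0\left|\int f\,d\Pi_T-g([\psi_0])\right|\longrightarrow0 .$$

*In particular, the CID converges in $P_0$-probability. The hypotheses are as follows.*

1. *The observations take values in a Polish space $\mathcal X$.*
2. *The initial and transition laws have densities $\mu_\psi(\mathbf z)$ and $p_\psi(\mathbf z'\mid\mathbf z)$, jointly measurable in all arguments, relative to fixed $\sigma$-finite measures.*
3. *The observations are Markov, so that $L_T(\psi)=\mu_\psi(\mathbf z_0)\prod_{t=1}^{T-1}p_\psi(\mathbf z_t\mid\mathbf z_{t-1})$.*
4. *The true chain is positive Harris recurrent: it has an invariant probability $q$, and from any start it almost surely visits each set of positive $q$-measure infinitely often.*
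5. *The map $\psi\mapsto[\psi]$ is measurable.*
6. *The function $g$ is bounded and $d_O$-continuous.*
7. *The prior satisfies two conditions.*

   *(i) (KL support) Put*
   $$\kappa_\psi(\mathbf z)=\mathbb D_{\rm KL}\big(p_{\psi_0}(\cdot\mid\mathbf z)\,\|\,p_\psi(\cdot\mid\mathbf z)\big),\qquad K(\psi)=\int\kappa_\psi\,dq .$$
   *For each $\delta>0$, the compatible models with $K(\psi)<\delta$ have positive prior mass. Here $\psi$ is called compatible if $L_T(\psi)>0$ holds $P_0$-almost surely for every $T$.*

   *(ii) (Tests) For each set $A=\{\psi:d_O([\psi],[\psi_0])>\epsilon\}$ with $\epsilon>0$, there are tests $\phi_T:\mathcal X^T\to[0,1]$ and constants $c,C>0$ such that*
   $$\mathbb E_0\phi_T\to0,\qquad\int_A\mathbb E_\psi(1-\phi_T)\,d\Pi(\psi)\le Ce^{-3cT}.$$

**Notes on the assumptions.**

1. **Tests.** Condition 7(ii) asks only for an average bound, so it is implied by uniformly exponentially consistent tests. It also allows the tests to fail on sets of exponentially small prior mass.
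2. **Compatibility.** This says that the log-likelihood ratios are finite, which the classical argument also uses. It is automatic when the densities are positive, as with Gaussian noise. For a stationary chain analysed conditionally on $\mathbf z_0$, all models share the initial law $q$, and it follows from $K(\psi)<\infty$.
3. **Existence of the posterior.** The density $m_T$ is finite almost everywhere. The set $\{m_T=0\}$ is $P_\psi$-null for $\Pi$-almost every $\psi$, hence for some compatible $\psi$, and so it is $P_0$-null. Where $m_T\in\{0,\infty\}$ we set $\Pi_T=\Pi$.

*Proof.* Write $\nu_T$ for the product reference measure on $\mathcal X^T$. There are three steps.

**Step 1: Reducing to a posterior mass.** For each Borel set $B\subseteq\mathcal X^T$, the probability $P_\psi(B)$ is a measurable function of $[\psi]$. By the definition of conditional expectation,

$$\int f(\psi)P_\psi(B)\,d\Pi(\psi)=\int g([\psi])P_\psi(B)\,d\Pi(\psi).$$

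Since $B$ is arbitrary, Tonelli's theorem gives $\int fL_T\,d\Pi=\int gL_T\,d\Pi$ almost everywhere. Thus $\int f\,d\Pi_T=\int g\,d\Pi_T$ holds $P_0$-almost surely.

Let $0\le g\le M$ and fix $\eta>0$. By continuity, there is a set $A$ as in 7(ii) outside which $|g-g([\psi_0])|\le\eta$. Take its tests and define

$$W_T=(1-\phi_T)\,\Pi_T(A)\in[0,1].$$

Then

$$\left|\int f\,d\Pi_T-g([\psi_0])\right|\le\eta+M\,\Pi_T(A)\le\eta+M\phi_T+MW_T.\tag{1}$$

As $\eta$ is arbitrary and $\mathbb E_0\phi_T\to0$, it suffices to prove that $\mathbb E_0W_T\to0$.

**Step 2: Selecting one model.** When we average over the prior, the denominator of the posterior cancels:

$$\int\mathbb E_\psi W_T\,d\Pi=\int(1-\phi_T)\,\Pi_T(A)\,m_T\,d\nu_T=\int_A\mathbb E_\psi(1-\phi_T)\,d\Pi\le Ce^{-3cT}.\tag{2}$$

Multiply by $e^{2cT}$ and sum over $T$. The total is finite, so

$$\sum_Te^{2cT}\,\mathbb E_\psi W_T<\infty\quad\text{for $\Pi$-almost every }\psi.\tag{3}$$

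By 7(i), there are compatible models that satisfy (3) and have arbitrarily small $K(\psi)$. Fix one, and let $R_T=L_T(\psi)/L_T(\psi_0)$. Since $\mathbb E_0[R_TW_T]\le\mathbb E_\psi W_T$, splitting according to whether $R_T\ge e^{-2cT}$ gives

$$\mathbb E_0W_T\le e^{2cT}\,\mathbb E_\psi W_T+P_0\big(R_T<e^{-2cT}\big).\tag{4}$$

The first term tends to zero by (3).

**Step 3: Bounding its likelihood ratio.** We first allow for a nonstationary start. Because the transitions have densities, so do $q$ and the $P_0$-law of $\mathbf z_s$ for $s\ge1$. Denote finite versions by $\lambda$ and $\lambda_s$, and put

$$G_n=\bigcup_{s=1}^n\big\{\lambda_s(\mathbf z_s)\le n\lambda(\mathbf z_s)\big\}.$$

These events increase with $n$ and do not depend on $\psi$. The chain visits $\{\lambda>0\}$ almost surely, so $P_0(G_n)\to1$. Restricted to the $s$-th event in the union, the law of $\mathbf z_s$ is at most $nq$. By the Markov property and the invariance of $q$, this bound persists at all later times. Summing over $s$,

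$$P_0\big(G_n\cap\{\mathbf z_t\in\cdot\,\}\big)\le n^2q(\cdot)\qquad(t\ge n).\tag{5}$$

For $T>n$, write $R_T=R_{n+1}e^{-S_T}$, where

$$S_T=\sum_{t=n+1}^{T-1}\ell_t,\qquad\ell_t=\log\frac{p_{\psi_0}(\mathbf z_t\mid\mathbf z_{t-1})}{p_\psi(\mathbf z_t\mid\mathbf z_{t-1})}.$$

Given the past, $e^{-\ell_t}$ has mean at most $1$. Hence $\mathbb E_0e^{-S_T}\le1$, and the negative part of $\ell_t$ is integrable. Given the past, $\ell_t$ has mean $\kappa_\psi(\mathbf z_{t-1})\ge0$. Since $G_n$ is determined by $\mathbf z_1,\dots,\mathbf z_n$, (5) gives $\mathbb E_0[\mathbf 1_{G_n}S_T]\le n^2TK(\psi)$.

Now $x+e^{-x}\ge\max(x,0)$, so Markov's inequality for $\mathbf 1_{G_n}(S_T+e^{-S_T})$ yields

$$P_0\big(G_n\cap\{S_T>cT\}\big)\le\frac{n^2TK(\psi)+1}{cT}.$$

If $R_T<e^{-2cT}$, then $S_T>cT$ or $R_{n+1}<e^{-cT}$. The probability of the latter tends to zero, because $R_{n+1}>0$ almost surely. Therefore (4) gives

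$$\limsup_{T\to\infty}\mathbb E_0W_T\le P_0(G_n^c)+\frac{n^2K(\psi)}c .$$

The left side depends on neither $\psi$ nor $n$. Let $K(\psi)\to0$ along the models from Step 2, and then let $n\to\infty$. $\square$

The proof is complete. The remaining subsections concern the scope of the statement.

## B.1. The role of compatibility

The quantity $K(\psi)$ ignores transitions out of states that $q$ does not charge. A model can therefore have $K(\psi)=0$ and still be ruled out by the first transition.

For example, let $\mathbf z_t=(a_t,y_t)$, with $\mathbf z_0$ uniform on $[2,3]^2$ in every model. Let $U_t,V_t$ be independent and uniform on $[0,1]$. For $t\ge1$, put $a_t=U_t$ and

$$\psi_0:\ y_t=V_t,\qquad\psi_1:\ y_t=2\cdot\mathbf 1\{a_{t-1}>1\}+V_t,\qquad\psi_2:\ y_t=2V_t.$$

Take $\Psi=\{\psi_0,\psi_1,\psi_2\}$ and $\Pi=\frac12(\delta_{\psi_1}+\delta_{\psi_2})$.

Each chain is i.i.d. from time $2$ onwards, whatever its start, and the three equivalence classes are singletons. So Assumptions 1–6 hold. Also $K(\psi_1)=0$. For $T\ge2$, the test that rejects when $y_t>1$ for some $1\le t<T$ has errors $0$, $0$ and $2^{-(T-1)}$ under the three models. Every hypothesis except compatibility is thus satisfied.

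Under $P_0$, however, the observation $y_1\le1$ eliminates $\psi_1$, and the posterior is $\delta_{\psi_2}$ from then on. At $y_T=\frac12$ the CID equals $\frac12$, while $g([\psi_0])=1$. Any correct reading of the theorem must exclude this situation.

## B.2. Further Notes on the Proof

If one quotes the law of large numbers for Harris chains, as the classical proof does, Step 3 can be omitted. That law says that time averages of a function integrable under the invariant probability converge almost surely to its integral, from any start (Meyn and Tweedie, 2012, Theorem 17.1.7). Choose $K(\psi)<c$ in Step 2 and apply it to the chain of pairs $(\mathbf z_{t-1},\mathbf z_t)$. Then $T^{-1}\log R_T\to-K(\psi)$, so the last term of (4) tends to zero.

The ergodic theorem also shows that the phenomenon in Appendix B.1 is the only obstruction.

**Proposition B.2.** *Delete the word "compatible" from Assumption 7(i). Let $\Omega_+$ be the event that the data never eliminate an entire KL neighbourhood, that is,*

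$$\Pi\big(K<\delta,\ L_T>0\big)>0\quad\text{for all }\delta>0\text{ and }T\ge1.$$

*Then $\mathbf 1_{\Omega_+}\big|\int f\,d\Pi_T-g([\psi_0])\big|\to0$ in $P_0$-probability.*

*Proof.* On $\Omega_+$ we have $m_T>0$, so (1) holds almost surely there. Statement (3) did not use compatibility. It gives $\mathbb E_0\sum_Te^{2cT}R_TW_T<\infty$, and hence $e^{2cT}R_TW_T\to0$ almost surely, for $\Pi$-almost every $\psi$.

Let $\tau$ be the first time $s\ge1$ with $\lambda(\mathbf z_s)>0$. The law of $\mathbf z_\tau$ is absolutely continuous with respect to $q$. By the strong Markov property and the ergodic theorem for the stationary chain, $T^{-1}\sum_{\tau<t<T}\ell_t\to K(\psi)$ almost surely whenever $K(\psi)<\infty$.

By Fubini's theorem, for almost every trajectory both limits hold for $\Pi$-almost every $\psi$ with $K(\psi)<c$. On $\Omega_+$, one of these models has $R_{\tau+1}>0$. For that model $e^{2cT}R_T\to\infty$, which forces $W_T\to0$. Now apply (1). $\square$
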